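# Optimal layouts and the price of resilience for frictionless networks of identical pumps in high-rise buildings

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of booster pumps is $K$-resilient if it still supplies all pressure zones of a building after any $K$ pumps have failed. We determine optimal resilient layouts for frictionless networks of identical pumps, bypasses and check valves that must deliver the full demand.

Suppose first that all intact pumps keep running. For pumps with a rectangular characteristic, and for demands and heights that are multiples of the rated flow and head, a single riser is optimal among all networks, with or without loops. This holds for every $K$ and any number of zones. It reduces the three-level design problem to a shortest path problem and yields a square-root law for the number of spare pumps. For concave pump curves and a fixed number of zones of comparable demand and height, the riser is asymptotically optimal among networks with many pumps per station.

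The answer changes if intact pumps may be switched off. For the rectangular characteristic and one zone of demand $m\ge3$ and height $k\ge4\log_2^2m$, tolerating one failure then takes $\log_2m+O(\log\log m)$ spare pumps. Every tree needs at least $\min\{m,k\}$.

**Keywords** Water supply · Network design · Resilience · Pump system · Redundancy · Monotone networks

## 1 Introduction

The upper floors of a tall building depend on booster pumps, so spare pumps are installed to cover failures. How many are needed depends on the layout. In a decentralized network, a pump at one location can take over the work of a failed pump elsewhere, and one may hope that a richly connected network makes the best use of this effect.

Altherr et al. (2019) formalized this question as the design of cost optimal $K$-resilient networks. They restrict the layout to trees and solve instances with up to seven pressure zones by enumerating spanning trees. In their experiments, the *one-branch* layout, a single riser with pump stations along it, is optimal more often as $K$ grows. This leaves open whether the riser is optimal for a structural reason, whether loops would do better, and how the cost depends on $K$.

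We answer these questions in an idealized model with identical pumps, no friction, and the full demand required after failures. The layout is an arbitrary directed graph and may contain any number of pipes with check valves.

Our main result, Theorem 1, concerns pumps that deliver their rated head up to their rated flow, and buildings whose data are integral in these units. If the intact pumps keep running, then *every $K$-resilient network can be replaced by a $K$-resilient riser with no more pumps*. An optimal riser also minimizes hydraulic power and, under economies of scale, pipe cost. For fixed $K$ it can be computed in time linear in the height and the number of zones (Theorem 2). For equidistant zones of equal demand, total demand $Q$ and height $H$, the optimal number of spare pumps is
$$2\sqrt{KQH}+O(Q+H+K).$$

Second, we treat concave pump curves in the limit of many pumps, for a fixed number of comparable zones and $K=O(QH)$ (Theorem 3). The riser is asymptotically optimal among networks with many pumps per station, and in particular among trees. Against arbitrary networks it loses at most a constant factor in $K$.

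Third, we show that loops do help if the operator may switch off intact pumps (Theorem 4). For rectangular characteristics and one zone with demand and height $m$, the number of spare pumps for $K=1$ drops from exactly $m$ to $(1+o(1))\log_2m$. The logarithm, including its leading constant, is optimal.

Section 2 reviews earlier work and Sect. 3 introduces the model. The three results are proved in Sects. 4, 5 and 6. Section 7 lists open questions.

## 2 Related work

*Resilient pump systems* Altherr et al. (2019) characterize resilience on a fixed tree by linear inequalities and separate them by dynamic programming. Their model includes friction, a pump catalog and a bound on the number of parallel pumps, and they show that it is strongly NP-hard. Müller et al. (2021) optimize several booster station topologies and validate them experimentally. Pfetsch and Schmitt (2023) give a branch-and-cut framework for general resilient systems and place the generic problem on the third level of the polynomial hierarchy. These methods solve individual instances of more detailed models than ours. We are not aware of an earlier theorem identifying the optimal resilient pump layout among all topologies.

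*Redundant electrical networks* A rectangular pump with a bypass is the hydraulic analogue of an ideal solar module with a bypass diode. The riser corresponds to total-cross-tied wiring, which has been compared with other standard wirings by simulation, see, e.g., Saeed et al. (2022). A classical bound valid for all topologies is due to Moore and Shannon (1956): the size of a relay network is at least its length times its width. That bound concerns connectivity alone, whereas we prescribe both flow and head.

*Monotone networks and partial orders* We use the identity of Tellegen (1952) to compare two states, as is standard for monotone networks (Minty 1960). Lemma 3 adapts the primal-dual argument by which Frank (1980) derived the theorem of Greene and Kleitman (1976) on chains and antichains. Its use for constructing worst-case failures appears to be new. Adin and Roichman (2002) note that the permutation 25314 has a subsequence of shape $(2,2)$, although its own shape does not contain $(2,2)$. This is a small instance of the effect exploited in Sect. 6. Our lower bound there ends with an anti-isolation argument in the sense of Pilipczuk and Wahlström (2018), for which we use a theorem of Baswana et al. (2016).

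## 3 Problem statement and model formulation

We write $[n]=\{1,\dots,n\}$. The building has pressure zones $v\in[N]$ with demands $D_v>0$ and heights $0=z_0<z_1\le\dots\le z_N$. Put $Q=\sum_vD_v$ and $H=z_N$. *Head* means pressure head plus elevation, measured relative to the inlet.

### 3.1 Pumps and pipes

Each component has a *characteristic*, the set of its feasible pairs $(q,y)$ of flow and head gain. A frictionless pipe with a check valve has the characteristic
$$M_0=\{(q,y)\in\mathbb R_+^2: qy=0\}.$$
Two opposite pipes model a pipe without a check valve.

All pumps have the same curve $h:[0,1]\to[0,1]$, which is continuous, concave and nonincreasing with $h(0)=1$. This fixes the units of flow and head. Each pump has a check valve and a bypass, so its characteristic is
$$M_h=\{(0,y):y\ge1\}\cup\{(q,h(q)):0\le q\le1\}\cup\{(1,y):0\le y\le h(1)\}\cup\{(q,0):q\ge1\}.$$
We call it *rectangular* if $h\equiv1$. A failed pump is bypassed and has the characteristic $M_0$.

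Every point of a characteristic satisfies $qy\le1$, and any two points of the same characteristic satisfy
$$(q-q')(y-y')\le0.\tag{1}$$

### 3.2 Networks and resilience

A *network* is a finite directed multigraph $\mathcal G=(\mathcal V,\mathcal A)$ whose arcs are pumps and pipes. Its nodes include the inlet $0$ and the zones. A *flow for the demand $d$* is a vector $q\in\mathbb R_+^{\mathcal A}$ with net inflow $d_v$ at each zone $v$ and net inflow zero at all other nodes except $0$. A *head vector* is a vector $\pi\in\mathbb R^{\mathcal V}$ with $\pi_0=0$. For $a=(u,w)$ we write $\Delta\pi_a=\pi_w-\pi_u$.

The pair $(q,\pi)$ is a *state* if $(q_a,\Delta\pi_a)$ lies in the characteristic of $a$ for every arc $a$. It *supplies* the building if $d=D$ and $\pi_v\ge z_v$ for all zones. The network is *$K$-resilient* if a supplying state exists after the failure of any set of at most $K$ pumps, including the empty set.

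In this definition all intact pumps run at full speed. For rectangular characteristics we also consider *controlled* states, in which an intact pump may be slowed down or switched off and can take any point of $[0,1]^2\cup M_0$. This defines *$K$-resilience with control*. Neither model contains valves that hold back a forward pressure difference.

A *station* is the set of all pumps with a given start node and end node. A network is a *tree* if replacing each station by one arc gives an arborescence rooted at $0$. In a tree the station flows are fixed, so control does not improve resilience. Our definition is then that of Altherr et al. (2019) with demand fraction $\Gamma=1$, applied to our components. We do not limit the number of pumps in parallel or in series.

A *riser* consists of stations $1,\dots,J$ in series, starting at the inlet. Station $j$ has $w_j$ pumps, zone $v$ is attached by a pipe behind station $\tau_v$, and $J=\max_v\tau_v$. Thus station $j$ carries the flow
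$$Q_j=\sum_{v:\tau_v\ge j}D_v.$$

### 3.3 Comparison of states

**Lemma 1** (Tellegen) *Let $q$ and $g$ be flows for the demands $d$ and $d'$, and let $\pi$ and $\psi$ be head vectors. Then $\sum_aq_a\Delta\pi_a=\sum_vd_v\pi_v$ and*
$$\sum_{v\in[N]}(d_v-d'_v)(\pi_v-\psi_v)=\sum_{a\in\mathcal A}(q_a-g_a)(\Delta\pi_a-\Delta\psi_a).\tag{2}$$

***Proof*** The coefficient of $\pi_u$ in $\sum_aq_a\Delta\pi_a$ is the net inflow at $u$. Equation (2) follows by bilinearity. □

In particular, every supplying state of a network with $n$ pumps satisfies
$$\sum_vD_v\pi_v\le n.\tag{3}$$

Let $B\subset[0,\infty)$ be a finite union of bounded intervals. *Collapsing* $B$ turns $\pi$ into the head vector
$$\psi_u=\pi_u-|B\cap(-\infty,\pi_u]|,$$
where $|\cdot|$ denotes length. If $a=(u,w)$ and $\Delta\pi_a\ge0$, then $\Delta\psi_a$ is the length of $[\pi_u,\pi_w]\setminus B$.

## 4 Optimality of the single riser

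Throughout this section, the characteristic is rectangular and all $D_v$ and $z_v$ are integers.

### 4.1 Characterization of resilient risers

For a riser, put $c_j=\max\{0,w_j-Q_j+1\}$.

**Lemma 2** *A riser is $K$-resilient if and only if $\sum_{j\in L}c_j>K$ for every zone $v$ and every $L\subseteq[\tau_v]$ with $\tau_v-|L|<z_v$.*

***Proof*** Station $j$ can gain head $1$ if at least $Q_j$ of its pumps work, that is, if fewer than $c_j$ have failed. Otherwise some flow uses a bypass and the gain is $0$. The gains of the stations add up. □

### 4.2 Reduction of arbitrary networks

We first find a state whose heads remain valid when any one zone draws one unit less. Let $\chi^v$ denote the unit vector of zone $v$.

**Lemma 3** *Suppose that the intact network has a supplying state. Then it has an integral supplying state $(q,\pi)$ with the following property. For every zone $v$ there is an integral flow $g$ for the demand $D-\chi^v$ such that $(g,\pi)$ is a state.*

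***Proof*** Both $M_0$ and $M_h$ are staircases made of unit segments of the integer grid. They are therefore closed under rounding a coordinate up or down. Given a supplying state, round all heads down. This rounds each $\Delta\pi_a$ up or down and preserves $\pi_v\ge z_v$. By the integrality of network flows, $q$ can then be replaced by an integral flow between $\lfloor q\rfloor$ and $\lceil q\rceil$. Hence integral supplying states exist. By (3), we may choose one that maximizes $\sum_vD_v\pi_v$.

Call an arc *reducible* if $(q_a-1,\Delta\pi_a)$ lies in its characteristic, and *increasable* if $(q_a+1,\Delta\pi_a)$ does. Let $U$ be the set of nodes reachable from $0$ by traversing reducible arcs forwards and increasable arcs backwards.

An arc leaving $U$ is not reducible, so its staircase continues to $(q_a,\Delta\pi_a+1)$. An arc entering $U$ is not increasable, so its staircase continues to $(q_a,\Delta\pi_a-1)$. Raising all heads outside $U$ by one therefore gives another integral supplying state. By maximality, $U$ contains every zone.

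Now take a simple path from $0$ to $v$ of the kind defining $U$. Decrease the flow by one on its forward arcs and increase it by one on its backward arcs. This gives $g$. □

**Theorem 1** *Let the characteristic be rectangular and let all demands and heights be integers. For every $K$-resilient network with $n$ pumps, there is a $K$-resilient riser with at most $n$ pumps.*

***Proof*** Take $(q,\pi)$ from Lemma 3. Put $\tau_v=\pi_v$ and $J=\max_v\tau_v$. For $j\in[J]$, let $A_j$ be the set of pumps $a=(u,w)$ with $\pi_w=j$ and $\Delta\pi_a\ge1$. These sets are disjoint, so the riser with $w_j=|A_j|$ and attachment points $\tau_v$ has at most $n$ pumps.

Heads never decrease along an arc. Hence the flow entering $\{u:\pi_u\ge j\}$ equals the demand $Q_j$ of this set. An entering arc with positive flow is a pump at the point $(1,1)$ and belongs to $A_j$. Thus exactly $Q_j$ pumps of $A_j$ carry flow, and $c_j=w_j-Q_j+1$.

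Suppose that the riser is not $K$-resilient. By Lemma 2, there are a zone $v$ and a set $L\subseteq[\tau_v]$ with
$$\tau_v-|L|<z_v\qquad\text{and}\qquad\sum_{j\in L}c_j\le K.$$
Let $g$ be the flow for $D-\chi^v$ from Lemma 3. By the argument above, exactly $Q_j-1$ pumps of $A_j$ carry flow in $g$ for each $j\le\tau_v$. The set
$$F=\Big\{a\in\bigcup_{j\in L}A_j: g_a=0\Big\}$$
therefore has $\sum_{j\in L}c_j\le K$ elements.

Let $\psi$ arise from $\pi$ by collapsing $\bigcup_{j\in L}[j-1,j]$. Then $(g,\psi)$ is a state of the original network after the failure of $F$, as the following cases show.

- An arc with $\Delta\pi_a=0$ is not in $F$ and keeps its operating point.
- A pipe with $\Delta\pi_a>0$, or a pump in $F$, has $g_a=0$ and $\Delta\psi_a\ge0$. This point lies in $M_0$.
- A pump with $(g_a,\Delta\pi_a)=(1,1)$ stays there or moves to $(1,0)\in M_h$.
- Every remaining pump has $g_a=0$, $\Delta\pi_a\ge1$ and an end node of head $j\notin L$. The interval $[j-1,j]$ is not collapsed, so $\Delta\psi_a\ge1$.

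Since the network is $K$-resilient, it also has a supplying state $(q',\pi')$ after the failure of $F$. Applying (2) and (1) to these two states gives $\pi'_v-\psi_v\le0$. But $\psi_v=\tau_v-|L|<z_v\le\pi'_v$, a contradiction. □

The integrality of the demands cannot be omitted. Take $K=1$, demands $(\frac23,\frac23,\frac13)$ and heights $(3,3,4)$. Feed zones 1 and 2 by separate series of four pumps each, and connect both zones by pipes to zone 3. This network is 1-resilient and has eight pumps.

In a riser, the stations in front of both zones 1 and 2 carry more than one unit. To protect these zones, they must include three stations with at least three pumps or four stations with at least two. With eight pumps only the latter is possible, and then any failure leaves zone 3 undersupplied.

### 4.3 Optimal design and the price of resilience

Let $n^*(K)$ be the least number of pumps in a $K$-resilient network.

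**Theorem 2** *Under the assumptions of Theorem 1, $n^*(K)$ is the optimal value of*
$$\begin{aligned}\min\quad&\sum_{v\in[N]}D_v\tau_v+\sum_{j\ge1}(c_j-1)\\ \text{s.t.}\quad&\sum_{j=z_v}^{\tau_v}c_j\ge K+1,\qquad v\in[N],\\ &c_1\ge c_2\ge\dots\ge1,\qquad c,\tau\text{ integral}.\end{aligned}\tag{4}$$
*An optimal riser can be computed with $O(N)+(H+K)\,2^{O(\sqrt{K+1})}$ arithmetic operations. It visits the zones in order of height. Without failures, it has a controlled supplying state of hydraulic power $\sum_aq_a\Delta\pi_a=\sum_vD_vz_v$, which is the minimum over all networks.*

***Proof*** By Theorem 1 it suffices to consider risers. Stations with $c_j=0$ never gain head and can be removed. The number of pumps is then $\sum_j(Q_j+c_j-1)$, which is the objective of (4) if we put $c_j=1$ for $j>J$.

Sort the $c_j$ in nonincreasing order and adjust $w_j=Q_j+c_j-1$. This preserves the number of pumps. It also preserves the condition of Lemma 2, because the $i$-th smallest of the first $\tau_v$ values does not decrease. For sorted values, that condition is the constraint of (4). Conversely, every solution of (4) defines a $K$-resilient riser with at most as many pumps as its objective value.

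We may assume $c_j\le K+1$. In an optimal solution, $\tau_v$ is the least index satisfying its constraint, so $\tau_v\le z_v+K$. Choose $c_1,\dots,c_{H+K}$ successively. After step $j$, store only the longest suffix of $(c_1,\dots,c_j)$ with sum at most $K$. If it has length $\ell$, then $\tau_v>j$ if and only if $z_v>j-\ell$. Hence step $j+1$ costs
$$c_{j+1}-1+\sum_{v:z_v>j-\ell}D_v.$$
The stored suffix determines the admissible values of $c_{j+1}$ and, together with $c_{j+1}$, the next suffix. It is a partition of an integer at most $K$, and there are $2^{O(\sqrt{K+1})}$ such partitions. Thus (4) is a shortest path problem in an acyclic graph of the stated size.

Since $c$ is nonincreasing, $\tau_v-z_v$ is nondecreasing in $v$. With $\tau_0=0$ we get $\tau_v-\tau_{v-1}\ge z_v-z_{v-1}$. The gains of the stations can therefore be chosen in $[0,1]$ such that $\pi_v=z_v$ for all zones. The claim about the power follows from Lemma 1. □

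The same riser also has the least pipe cost if the price per unit of height is a nondecreasing subadditive function of the flow. Indeed, every network carries at least $\sum_{z_v>\zeta}D_v$ upwards across each elevation $\zeta$. The riser does so in one pipe when stations $\tau_{v-1}+1,\dots,\tau_v$ are placed at elevation $z_{v-1}$.

By (4), $n^*(0)=\sum_vD_vz_v$. We call pumps beyond this number *spare*.

**Corollary 1** *Under the assumptions of Theorem 1,*
$$2\sqrt{K+1}\sum_{v\in[N]}\sqrt{D_v(z_v-z_{v-1})}-Q-H\;\le\;n^*(K)-n^*(0)\;\le\;2\sqrt{KQH}+K.$$
*For one zone with demand $m$ and height $k$,*
$$n^*(K)=(m-1)(k-1)+K+1+\min_{u\in[K+1]}\Big\{(m-1)u+(k-1)\Big\lceil\frac{K+1}u\Big\rceil\Big\}.$$
*In particular, $n^*(1)=mk+\min\{m,k\}$.*

***Proof*** Put $u_v=\tau_v-z_v+1$. The constraints of (4) imply $u_vc_{z_v}\ge K+1$, and the number of spare pumps is at least
$$\sum_v\big(D_vu_v+(z_v-z_{v-1})c_{z_v}\big)-Q-H.$$
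The inequality of arithmetic and geometric means gives the lower bound. For the upper bound, take $\tau_v=z_v+\lfloor\sqrt{KH/Q}\rfloor$ and $c_j=1+\lfloor\sqrt{KQ/H}\rfloor$ for $j\le\tau_N$.

For one zone and fixed $u=u_1\in[K+1]$, the values $c_k,\dots,c_{k+u-1}$ sum to at least $K+1$. Each earlier value is at least $\lceil(K+1)/u\rceil$. Splitting $K+1$ as evenly as possible attains both bounds. □

For equidistant zones of equal demand, the sum in the lower bound equals $\sqrt{QH}$. This gives the square-root law stated in the introduction.

## 5 Curved characteristics

We now assume $h(1)=0$, as for the centrifugal curve $h(q)=1-q^2$, and put $h(q)=0$ for $q>1$. The power $p(q)=qh(q)$ is concave on $[0,1]$. Let $q^*\in(0,1)$ be a maximizer. Demands and heights may be real.

**Lemma 4** *Let $0<f<1$. Consider $k$ stations in series, each with $\lceil Q'/f\rceil$ pumps and flow $Q'>0$. After $y$ failures, they can gain a total head of at least*
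$$h(f)\Big(k-\frac{yf}{Q'(1-f)}\Big).$$

***Proof*** Put $\gamma=Q'(1-f)/f$. A station with $x\le\gamma$ failures gains at least $h\big(Q'/(Q'/f-x)\big)$. This function of $x$ is concave on $[0,\gamma]$, with end values $h(f)$ and $0$. The gain is therefore at least $h(f)(1-x/\gamma)$, which is also true for $x>\gamma$. Sum over the stations. □

**Theorem 3** *Fix a concave curve $h$ as above and $\beta>0$. Consider a sequence of instances with $Q,H\to\infty$, $K=O(QH)$, and $D_v\ge\beta Q$, $z_v\ge\beta H$ for all zones. For each instance, let a $K$-resilient network with $n$ pumps in $\sigma$ stations be given.*

*(a) If $\sigma=o(n)$, there is a $K$-resilient riser with at most $(1+o(1))n$ pumps.*

*(b) For arbitrary $\sigma$, there is a $\lfloor(1-q^*)K\rfloor$-resilient riser with at most $(1+o(1))n$ pumps.*

*(c) If $N=1$ and $\sigma=o(n)$, then $n\ge(1-o(1))\Phi$, where*
$$\Phi=\min_{0<f<1}\Big\{\frac{QH}{p(f)}+\frac K{1-f}\Big\}.$$
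*There is a $K$-resilient riser with $(1+o(1))\Phi$ pumps.*

***Proof*** For a minimizing $f$, take $\lceil H/h(f)+Kf/(Q(1-f))\rceil$ stations of $\lceil Q/f\rceil$ pumps and attach all zones behind the last one. By Lemma 4 this riser is $K$-resilient. It has $(1+o(1))\Phi=O(QH)$ pumps. This proves the last sentence of (c) and allows us to assume $n=O(QH)$.

Fix a supplying state $(q,\pi)$ of the intact network. By (3), $\pi_v=O(H)$ for all zones. Until Step 5 we assume $\sigma=o(n)$.

*Step 1: bands.* Put $t=\lfloor\sqrt H\rfloor$. To each pump $a=(u,w)$ with $\Delta\pi_a>0$ assign the interval
$$I_a=[\pi_w-\min\{1,\Delta\pi_a\},\,\pi_w].$$
Its interior contains at most one integer. Hence, for some $\theta\in\{0,\dots,t-1\}$, at most $n/t$ of these interiors meet $\theta+t\mathbb Z$. Call the corresponding pumps *cut*.

Define bands $B_i=[\theta+(i-1)t,\theta+it]$ and put $\ell_v=\lfloor(\pi_v-\theta)/t\rfloor$. Then $\ell_vt\le\pi_v<(\ell_v+2)t$ and $\ell_v=o(H)$. For $1\le i\le\max_v\ell_v$, let $A_i$ be the set of pumps with $I_a\subseteq B_i$. Let $n_i=|A_i|$, and let $f_i\in[0,1)$ be the mean flow on $A_i$, with $f_i=0$ if $n_i=0$. Put
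$$Q_i=\sum_{v:\ell_v\ge i}D_v,\qquad c_i=n_i(1-f_i),\qquad t_i=\min\{t,\,n_ip(f_i)/Q_i\}.$$

Every head level in the interior of $B_i$ is crossed by a flow of at least $Q_i$. Integrating over $B_i$ gives $tQ_i\le\sum_aq_a|I_a\cap B_i|$. By concavity, the pumps of $A_i$ contribute at most $n_ip(f_i)$ to this sum. All other contributions come from cut pumps, each of which contributes at most $1$ over all bands. Therefore
$$\sum_i(t-t_i)\le\frac n{t\beta Q}=o(H).\tag{5}$$

*Step 2: collapsing bands.* We claim that, uniformly in $v$ and $L\subseteq[\ell_v]$,
$$\sum_{i\in L}c_i\le K\quad\Longrightarrow\quad t(\ell_v-|L|)\ge z_v-o(H).\tag{6}$$

Let $\psi$ arise from $\pi$ by collapsing $\bigcup_{i\in L}B_i$. Consider a station in $\bigcup_{i\in L}A_i$ with $w$ pumps and total flow $\varphi$. Redistribute its flow so that $\lfloor\varphi\rfloor$ pumps carry one unit and at most one pump carries the fractional remainder. Let the other $w-\lceil\varphi\rceil$ pumps fail. Doing this for all such stations gives a flow $g$ and a failure set $F$ with $|F|\le\sum_{i\in L}c_i\le K$.

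Call the cut pumps and the pumps with a fractional remainder *exceptional*. There are at most $n/t+\sigma$ of them. For every other arc, $(g_a,\Delta\psi_a)$ lies in its characteristic after the failure of $F$:

- In a collapsed band, intact pumps are at $(1,0)$ and failed pumps carry no flow.
- Any other uncut pump keeps its gain if it carries flow, and keeps a gain of at least $1$ otherwise.
- Pipes remain in $M_0$.

By path decomposition, $g$ contains a flow of value $D_v$ from $0$ to $v$. Subtract $\eta\in(0,\frac12]$ times this flow to obtain $g'$, so that $(1-\eta)g\le g'\le g$. Let $(q',\pi')$ be a supplying state after the failure of $F$. By (2),
$$\eta D_v(\pi'_v-\psi_v)=\sum_a(q'_a-g'_a)(\Delta\pi'_a-\Delta\psi_a).$$

Pipes and failed pumps contribute at most $0$, since $(g'_a,\Delta\psi_a)\in M_0$. An exceptional pump contributes at most $\max\{q'_a\Delta\pi'_a,\,g'_a\Delta\psi_a\}\le1$. For any other pump, the term can be positive only if $g'_a<q'_a\le g_a$ and $q'_a<1$. Then $g_a-g'_a\le2\eta$, so the term is at most $2\eta\,\omega(2\eta)$, where $\omega$ is the modulus of continuity of $h$. Hence
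$$z_v-\psi_v\le\frac n{D_v}\Big(\frac{1/t+\sigma/n}\eta+2\omega(2\eta)\Big).$$
For $\eta=\sqrt{1/t+\sigma/n}$, the right-hand side is $o(H)$. Since $\psi_v=\pi_v-t|L|$, this proves (6).

*Step 3: proof of (a).* Fix $\varepsilon>0$. For each band with $f_i>0$, build a segment of $\lfloor(1+\varepsilon)n_if_i/Q_i\rfloor$ stations with $\lceil Q_i/f_i\rceil$ pumps each. The other segments are empty. Join the segments in order and attach zone $v$ behind segment $\ell_v$. Segment $i$ carries $Q_i$, and the riser has at most $(1+\varepsilon)(1+1/(\beta Q))n$ pumps.

Suppose that $y_i$ pumps fail in segment $i$, where $\sum_iy_i\le K$. Put $x_i=\min\{1,y_i/c_i\}$, with $x_i=0$ for empty segments. By Lemma 4 and the nonnegativity of gains, segment $i$ gains at least $(1+\varepsilon)t_i(1-x_i)-1$.

For a zone $v$, let $L$ consist of the $\lfloor\sum_{i\le\ell_v}x_i\rfloor$ indices in $[\ell_v]$ with the smallest $c_i$. Then $\sum_{i\in L}c_i\le\sum_ic_ix_i\le K$. By (5) and (6), the head at $v$ is at least
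$$(1+\varepsilon)\,t(\ell_v-|L|-1)-o(H)\ge(1+\varepsilon)z_v-o(H).$$
This eventually exceeds $z_v$. Since $\varepsilon$ was arbitrary, (a) follows.

*Step 4: proof of (c).* Put $\ell=\ell_1$, $n'=\sum_in_i$, $f=\sum_in_if_i/n'$ and $C=\sum_ic_i=n'(1-f)$. Concavity and (5) give $\ell t\le n'p(f)/Q+o(H)$. Applying (6) to $L=[\ell]$ shows that eventually $K<C$.

The $\lfloor\ell K/C\rfloor$ smallest $c_i$ sum to at most $K$. So (6) yields $\ell t(1-K/C)\ge H-o(H)$. Together, these inequalities give
$$\frac{p(f)}Q\Big(n'-\frac K{1-f}\Big)\ge H-o(H),$$
and hence $n\ge n'\ge(1-o(1))\Phi$.

*Step 5: proof of (b).* In Step 2, keep $g=q$ and let all pumps of $\bigcup_{i\in L}A_i$ fail. Only cut pumps are then exceptional. Thus the conclusion of (6) holds for arbitrary $\sigma$ whenever $\sum_{i\in L}n_i\le K$.

Now replace every $f_i$ by $q^*$ in the definitions of $c_i$, $t_i$ and the riser. Inequality (5) remains valid, and $c_i=(1-q^*)n_i$. Step 3 therefore applies to any set of at most $(1-q^*)K$ failures. □

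The conclusions of (a) and (c) hold for all trees. In a tree, every station with positive flow carries at least $\beta Q$. If it has fewer than $\beta Q$ pumps, it never gains head and can be replaced by a pipe. Stations without flow can be discarded, which leaves $\sigma=o(n)$.

For $h(q)=1-q^2$ and small $K/(QH)$, each tolerated failure adds about $1/(1-1/\sqrt3)\approx2.37$ pumps to $\Phi$. The price of resilience is thus linear in $K$ for this curve, in contrast to the rectangular case.

## 6 Switching off intact pumps

We return to the rectangular characteristic and consider one zone with integral demand $m$ and integral height $k$. By Corollary 1, tolerating one failure requires $\min\{m,k\}$ spare pumps without control. The same holds for trees with control. Loops and control together need far fewer.

**Theorem 4** *Consider the rectangular characteristic and one zone with integral demand $m\ge3$ and integral height $k$. Let $e_K$ be the least number of spare pumps in a network that is $K$-resilient with control.*

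*(a) If $1\le K\le m$ and $k\ge K(\lceil\log_2m\rceil+2)$, then $e_K=O(K^3\log m)$.*

*(b) If $k\ge4\log_2^2m$, then*
$$\log_2m-\log_2\log_2m-2\;\le\;e_1\;\le\;\lceil\log_2m\rceil+3.$$

Since $e_K\ge e_1$, it follows that $e_K=\Theta(\log m)$ for fixed $K\ge1$ and $k\ge4\log_2^2m$.

### 6.1 Construction

The water rises in $m$ separate strings. Water that lacks head is guided through a tree to one shared booster. Pumps next to its route are switched off so that they do not close its check valves.

***Proof of the upper bounds*** Put $r=\lceil\log_2\lfloor m/K\rfloor\rceil$, $b=k-(r+2)K\ge0$ and $\lambda_i=b+iK$. A *block of width $w$* is a series of $K$ stations with $w$ pumps each. Arrange blocks in a rooted tree with stages $0,\dots,r+1$.

- Stage 0 has $m$ leaves of width 1. Each is fed from node $0$ by its own series of $b$ pumps. A leaf together with its feed is a *string*.
- Stage 1 has $\lfloor m/K\rfloor$ blocks of width $K$, each with between $K$ and $2K-1$ children.
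- Each later block has width $K$ and one or two children. Stage $r+1$ contains only the root.

A pipe leads from the outlet of each block to the inlet of its parent. Let $W_i\le m$ be the total width of stage $i$.

Add a *collector* with nodes $J_0,\dots,J_{r+2}$, where $J_{r+2}$ is the zone. From $J_i$ to $J_{i+1}$ it has a block of width $m-W_i+s$, where $s=2K^2+K$. A pipe leads from the inlet of each leaf to $J_0$, and from the outlet of each tree block in stage $i$ to $J_{i+1}$. Finally, a *booster* block of width $K$ leads from the outlet of the root to the zone. The number of pumps is
$$mk+(r+2)Ks+K^2.\tag{7}$$

Let at most $K$ pumps fail. A leaf is *damaged* if its string contains a failed pump, and any other tree block is damaged if it contains one itself. A tree block is *low* if it is damaged or has a damaged descendant. It is *idle* if it is not low but its parent is, and *normal* otherwise. Give $J_i$ the head $\lambda_i$ and operate the network as follows.

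- The feed of an undamaged leaf lifts one unit to $\lambda_0$. If the leaf is idle, this unit goes to $J_0$.
- A normal block in stage $i$ lifts a flow equal to its width from $\lambda_i$ to $\lambda_{i+1}$. Whatever its parent does not take goes to $J_{i+1}$.
- An idle block in stage $i$ is switched off. It carries no flow and has head $\lambda_i$ throughout.
- In a damaged string, exactly $K$ pumps, including the failed ones, are bypassed. It delivers one unit at head $\lambda_0$.
- A low block in stage $i\ge1$ with $d$ damaged leaves below it lifts their $d$ units from $\lambda_{i-1}$ to $\lambda_i$. This is possible because it contains at most $K-d$ failed pumps.

If the root is low, the booster lifts its flow from $k-K$ to $k$, which is possible for the same reason. Otherwise the booster is switched off.

The children of a low block are low or idle, and all other children are normal. Hence every pipe from a child to its parent joins nodes of equal head. The children of a normal block provide at least the $K$ units it takes. No pipe into the collector loses head, and those that carry flow join nodes of equal head.

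Each stage has at most $K$ low blocks. Thus each stage $i\ge1$ has at most $2K$ blocks that are low or idle, and stage 0 has fewer than $2K^2$ idle leaves. The collector therefore carries at most $m-W_i+2K^2$ in stage $i$. Each of its stations retains at least this many intact pumps. We obtain a controlled supplying state, and (7) proves (a).

For $K=1$ we can take $s=1$. If the failed pump is a tree block in stage $i\ge1$, treat its descendants as normal and let one unit pass through its bypass at head $\lambda_i$. Its ancestors carry this unit as low blocks. In this case, and also for a failure in a string, every low block carries its full flow and each stage has at most one idle block. If the failure is in the collector or the booster, all tree blocks are normal. So $s=1$ suffices, and (7) gives $r+3$ spare pumps. □

### 6.2 Lower bound

We use the following result.

**Proposition 1** (Baswana et al. 2016) *For every directed graph $X$, source node $\rho$ and integer $e\ge1$, there is a subgraph $X'$ with all in-degrees at most $2^e$ and the following property. For every set $E$ of at most $e$ arcs, the same nodes are reachable from $\rho$ in $X-E$ and in $X'-E$.*

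***Proof of the lower bound in Theorem 4(b)*** Consider a network with $mk+e$ pumps that is 1-resilient with control, and denote the zone by $T$. We may assume $e\le\log_2m$, so that $k>e(3e+1)$.

*Step 1: configurations.* In a controlled supplying state, round the heads down, truncate them to $[0,k]$, and round the flow as in Lemma 3. The result is again a controlled supplying state, and its flow contains $m$ paths from $0$ to $T$. Each path has exactly $k$ arcs of positive gain. These are intact pumps at the point $(1,1)$, and each lies on only one of the paths.

Call the heads together with these paths a *configuration*, and call the $mk$ pumps *active*. The *level* of an active pump is the head of its end node. A directed walk contains at most one active pump of each level. Exactly $e$ pumps are inactive.

Let $u$ lie on a path $P$ of a configuration with heads $\pi$. Suppose that $e'$ of the active pumps on $P$ are inactive in a second configuration with heads $\pi'$. Counting the pumps that remain active before and after $u$ gives
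$$|\pi'_u-\pi_u|\le e'\le e.\tag{8}$$

Fix a configuration $C$. For each pump $x$ active in $C$, resilience provides a configuration $C_x$ in which $x$ is inactive. In particular, $e\ge1$. Call $x$ *tight* if some walk from $0$ to $T$ through $x$ contains $k$ pumps active in $C_x$.

*Step 2: some level of $C$ contains only tight pumps.* Suppose that $x$ is not tight. Let $j-1$ be the largest number of $C_x$-active pumps on a walk from $0$ to the start node of $x$. Then $j\le k$. The path of $C$ through $x$ and (8) show that $j$ differs from the level of $x$ in $C$ by at most $e$.

No pump of level $j$ in $C_x$ precedes $x$ on a directed path, by the choice of $j$. None follows $x$, since $x$ would then be tight. These $m$ pumps and $x$ are therefore $m+1$ pumps, no two of which lie on a common directed path. So one of the former lies on no path of $C$ and is inactive in $C$.

By (8), the level of a fixed pump varies by at most $e$ over the configurations in which it is active. Each of the $e$ inactive pumps of $C$ thus accounts for at most $3e+1$ levels of $C$ that contain a non-tight pump. Since $k>e(3e+1)$, some level $j$ of $C$ consists of tight pumps $x_1,\dots,x_m$. We fix this level.

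*Step 3: selecting failures.* Let $P_i$ be the path of $C$ through $x_i$, let $u_i$ be the end node of $x_i$, and let $\pi^i$ be the heads of $C_{x_i}$. On a walk witnessing that $x_i$ is tight, the active pumps account for the entire gain $k$. All other arcs of the walk, including $x_i$, have gain zero.

The common head of the two ends of $x_i$ is either at most $j-1$ or at least $j$. Reversing all arcs, exchanging $0$ and $T$, and replacing every head $\pi$ by $k-\pi$ exchanges these cases. We may therefore assume that $\pi^i_{u_i}\le j-1$ for at least $m/2$ indices.

Join two such indices $i\ne i'$ if a $C$-active pump on $P_{i'}$ is inactive in $C_{x_i}$, or vice versa. Each index causes at most $e-1$ edges, so the average degree is at most $2e-2$. By Turán's theorem, there is an independent set $I$ with $|I|\ge m/(4e)$. By (8), distinct $i,i'\in I$ satisfy
$$\pi^i_{u_i}<j\qquad\text{and}\qquad\pi^i_{u_{i'}}=j.\tag{9}$$

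*Step 4: small cuts.* Define a graph $X$ on $\mathcal V\times\{0,\dots,k+1\}$. Every arc $(u,w)$ of the network gives arcs $(u,\ell)\to(w,\ell)$. Every pump $(u,w)$ also gives arcs $(u,\ell)\to(w,\ell+1)$ for $\ell\le k$. Put $\rho=(T,k+1)$ and $y_i=(u_i,j)$.

For $i\in I$, let $E_i$ be the set of arcs entering
$$S_i=\{(u,\ell):\ell>\pi^i_u\}.$$
Since $\pi^i$ is nondecreasing along arcs, such an arc comes from a pump $(u,w)$ with $\ell=\pi^i_u=\pi^i_w$. This pump is inactive in $C_{x_i}$ and contributes only one arc. Hence $|E_i|\le e$.

We have $\rho\in S_i$, while $y_{i'}\notin S_i$ for $i'\ne i$ by (9). So $y_{i'}$ cannot reach $\rho$ in $X-E_i$. In contrast, $y_i\in S_i$. The part of the witnessing walk after $u_i$ contains $k-\pi^i_{u_i}\ge k-j+1$ active pumps. Follow it from $y_i$ and increase the second coordinate at the first $k-j+1$ of them. The resulting walk stays in $S_i$ and ends at $\rho$. Thus $y_{i'}$ reaches $\rho$ in $X-E_i$ if and only if $i'=i$.

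Reverse $X$, subdividing parallel arcs if necessary, and add a new node with an arc from each $y_i$, $i\in I$. After deleting $E_i$, the new node is reachable from $\rho$, but only through its arc from $y_i$. The subgraph of Proposition 1 must therefore contain all these arcs. Hence $m/(4e)\le|I|\le2^e$. Together with $e\le\log_2m$, this proves the bound. □

## 7 Conclusion

For frictionless networks of identical rectangular pumps with integral data, the tendency towards the one-branch layout observed by Altherr et al. (2019) becomes an exact statement. As long as the intact pumps keep running, no network is better than a single riser, and the optimal riser is easy to compute. For concave curves, the riser is asymptotically optimal among networks with many pumps per station, in the regime of Theorem 3. If intact rectangular pumps can be switched off, loops reduce the number of spare pumps for one sufficiently high zone and fixed $K$ to a logarithm of the demand.

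Our results do not cover friction, catalogs of different pumps, or a reduced emergency demand combined with a larger regular demand. We also do not know whether the condition $\sigma=o(n)$ in Theorem 3(a) can be removed for $h(q)=1-q^2$, or what the correct dependence on $K$ is in Theorem 4(a).
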